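# Square-Root Field Size for Single-Hop Multicast with Known Reception Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single-hop multicast network in which a source sends $N$ linear combinations of $K$ packets over $\mathbb F_q$, and each of $L\ge2$ users receives a prescribed set of at least $K$ of them. We ask how large the field must be for some choice of coefficients to let every user decode. A size of order $\sqrt L$ is known to be necessary in the worst case, while the known sufficient size that is independent of $K$ and $N$ is of order $L$. We prove that every field with $q\ge C\sqrt L\log L$ suffices, for all $K$, $N$ and reception patterns, where $C$ is a large absolute constant. This is optimal up to the logarithmic factor. The code depends on the pattern, and the proof gives no efficient construction. We also examine Random Linear Network Coding on a fixed pattern, where the product of the individual decoding probabilities can exceed the probability that all users decode. We prove an approximate product bound for large fields and up to $q^2/10$ users with $K$ packets each, provided that no set of packets is almost fully shared by too many users.

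## I. Introduction

In a coded multicast network, a source combines $K$ packets with coefficients from a finite field, and each user decodes from the coded packets that reach it [2]. The field size determines the cost of the arithmetic and of describing the coefficients. It is therefore a basic question how fast the field has to grow with the number of users $L$.

Tsimbalo, Tassi and Piechocki [1] studied this setting under Random Linear Network Coding (RLNC). They reduced the delivery probability to the probability that $L$ random matrices with prescribed common rows are simultaneously full rank. Their Lemma 3.1 bounds this probability from below by the product of the individual probabilities. That lemma is false as stated, because the joint probability can be zero (Example 2.1). Before the probability can be estimated, one must know when it is positive, that is, when a suitable code exists at all.

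The general theory of network coding shows that $q\ge L$ is sufficient [4], and the standard guarantee for RLNC requires $q>L$ [3]. Both results stop where $L$ events of probability about $1/q$ could cover the whole space. In the other direction, some single-hop networks need $q$ of order $\sqrt L$ [5], [6], and Fragouli and Soljanin [6] proved that this order suffices for $K=2$. Solvability need not be monotone in the field size [8].

The single-hop problem also arises in storage, as erasure coding with restricted decoding sets. Gonen, Haviv, Langberg and Sprintson [7] bound the field size through the strong chromatic number of the hypergraph of decoding sets. This gives $O(K\sqrt L)$, which is no better than $L$ once $K\ge\sqrt L$. For the complete pattern, in which every $K$-subset is a user, recent work determines the success probability of a random code when $L/q$ tends to a constant [9], [10]. We know of no earlier bound $o(L)$ that holds for arbitrary patterns uniformly in $K$.

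The contributions of this paper are as follows.

- We prove that every reception pattern with at least $K$ packets per user can be served over every field with $q\ge C\sqrt L\log L$ (Theorem 3.1). This determines the worst-case field size of single-hop multicast up to a factor $O(\log L)$.
- We give a valid replacement for the product bound (Theorem 3.2). For large $q$, at most $q^2/10$ users with $K$ packets each, and an explicit limit on commonly received packets, RLNC succeeds with probability at least $\frac12(1-(1+\delta)/q)^L$, where $\delta>0$ is fixed.
- We deduce the same field size for erasure codes with $L$ decoding sets and for matrices with $L$ prescribed nonzero minors.

Several classical ideas enter the proof. The main induction follows the Lovász local lemma [11]. Its error term is treated in the spirit of cluster expansions [12], through an alternating sum related to Crapo's beta invariant [13]. The terms are counted by short fingerprints, as in [14], after a closure operation reminiscent of [15]. The condition that keeps our planted subcodes compatible resembles the Hall-type condition of the GM-MDS theorem [16], [17].

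Section II gives the model and two elementary tools. Section III contains the main argument, Section IV compares the result with earlier bounds, and Section V lists open problems.

## II. System Model and Background

The source sends $N$ coded packets, defined by the columns of $\mathbf G\in\mathbb F_q^{K\times N}$. User $j\in\{1,\dots,L\}$ receives the packets indexed by a set $U_j$ of size $m_j\ge K$, and decodes if the corresponding columns have rank $K$. No other node performs coding.

Under RLNC, $\mathbf G$ is uniformly distributed. We write $\mathbb P_L$ for the probability that all users decode, given the sets $U_j$. A single user decodes with probability $\mathbb P(m,K)=\prod_{i=0}^{K-1}(1-q^{i-m})$, and the bound asserted in [1, Lemma 3.1] is

$$\mathbb P_L\ge\prod_{j=1}^L\mathbb P(m_j,K).\tag{1}$$

**Example 2.1.** The following is the standard obstruction [5], [6], padded with common packets. Let $K\ge2$. All users receive the same $K-2$ packets, and there is one user for each pair from $q+2$ further packets. Modulo the common packets, these must give $q+2$ pairwise independent vectors in $\mathbb F_q^2$, which is impossible. Thus $\mathbb P_L=0$ with $L=\binom{q+2}2$. For $K=q=2$, the right-hand side of (1) is $(3/8)^6$. The example concerns a fixed pattern, and does not by itself refute the channel-averaged bounds of [1].

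For the existence question we may discard surplus packets and assume $m_j=K$. It is convenient to work with erased sets. A *pattern* consists of a finite set $\Omega$ and subsets $E_1,\dots,E_L$ of a common size $r$. In the network above, $\Omega=\{1,\dots,N\}$, $E_j=\Omega\setminus U_j$ and $r=N-K$.

Write $\mathbb F^X$ for the vectors of $\mathbb F_q^\Omega$ supported on $X$. A *solution* is a subspace $\mathcal C$ of codimension $r$ with $\mathcal C\cap\mathbb F^{E_j}=0$ for all $j$. All users decode exactly when the row space of $\mathbf G$ is a solution.

Equivalently, a solution is the kernel of an $r\times|\Omega|$ matrix $H$ that is invertible on every $E_j$. The row space of $H$ then solves the *complementary pattern*, whose sets are $\Omega\setminus E_j$.

We will need solutions that retain some randomness. For an integer $\gamma\ge1$, a random solution $\mathcal C$ is *$\gamma$-regular* if:

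- **(R1)** $\Pr[y\in\mathcal C]\le q^{1+L/q-r}$ for every nonzero vector $y$;
- **(R2)** $\Pr[\mathcal C\cap\mathbb F^X\ne0]\le q^{-s}$ for every integer $s\ge1$ and every $X$ with $|X|\le r-\gamma s$.

**Lemma 2.1.** *Let $|\Omega|=r+k\le q/2$. Let $\mathcal C$ be a Reed–Solomon code of dimension $k$ whose coordinates are scaled by independent uniform nonzero multipliers. Then $\mathcal C$ is a $1$-regular solution of every pattern of $r$-subsets of $\Omega$. Moreover, $\Pr[u\perp\mathcal C]\le(q-1)^{-k}$ for every $u\ne0$.*

*Proof.* The code has no nonzero word of weight at most $r$, so it is a solution and satisfies (R2). If $y$ has larger weight, fix all multipliers except $r$ on its support. Any $r$ columns of a parity-check matrix are independent, so at most one choice of the remaining multipliers makes $y$ a codeword. Hence $\Pr[y\in\mathcal C]\le(q-1)^{-r}\le2q^{-r}$. The same argument for the dual code gives the last claim. ∎

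Let $W$ be a subspace of a vector space, and let $\langle\cdot\rangle$ denote linear span. A finite family $T$ of vectors is *attached* to $W$ if no nonempty $Q\subseteq T$ satisfies

$$\langle Q\rangle\cap(W+\langle T\setminus Q\rangle)=0 .$$

An *ear* of $W$ is a minimal family whose span meets $W$ nontrivially. An ear is linearly independent, and each nonzero vector of the intersection involves all its elements.

**Lemma 2.2.** *A family is attached to $W$ if and only if it can be partitioned into $J_1,J_2,\dots$ with each $J_a$ an ear of $W+\langle J_1\cup\dots\cup J_{a-1}\rangle$. Every family $T$ has an attached subfamily $T_1$ containing all its attached subfamilies, and $\langle T\setminus T_1\rangle\cap(W+\langle T_1\rangle)=0$.*

*Proof.* Given a partition into ears and a nonempty $Q$, the first ear that meets $Q$ gives a nonzero vector of $\langle Q\rangle\cap(W+\langle T\setminus Q\rangle)$. Conversely, take ears from an arbitrary $T$ for as long as possible, and let $T_1$ be their union. The stated intersection is then zero. If $T_2\subseteq T$ is attached, the choice $Q=T_2\setminus T_1$ shows that $T_2\subseteq T_1$. ∎

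Table I lists the main notation, including that of the next section.

**Table I. Main notation.**

| Notation | Description |
|---|---|
| $E_j$, $r$ | Erased set of user $j$ and its size |
| $Y_c$, $k_c$, $n_c$ | Coordinate set of cluster $c$, its size minus $r$, and the number of members |
| $\operatorname{ex}(X,I)$, $\Gamma(X,I)$ | Excess and neighbouring users of a coordinate set $X$ with clusters $I$ |
| $P_c$ | Code planted on $Y_c$ |
| $H_0$, $x$ | First $r-1$ rows and last row of the parity-check matrix |
| $h_j$, $h_c$ | Vectors on which $x$ must not vanish |

## III. Proposed Theoretical Framework

We first group users whose erased sets crowd into a small set of coordinates. For each group we plant a subcode, so that all users whose erasures lie within that set succeed or fail together. We then draw all but one row of the parity-check matrix at random. This leaves one linear inequation per user on the last row, and we show that these can be satisfied together. Applying the construction twice, once to complementary patterns, reduces the subcodes to Reed–Solomon codes.

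Fix a pattern with $r\ge1$, an integer $\gamma\ge1$ and $\delta\in(0,1]$. Put

$$b=500\gamma,\qquad d=\lceil40b\log_2q\rceil,\qquad\Delta=\frac{\delta q}{30bd}.\tag{2}$$

In the lemmas of this section, $L\le q^2/10$, and $q$ exceeds a constant that depends only on $\gamma$ and $\delta$. In particular, $\Delta\ge1$.

### A. Clustering the Users

A *clustering* consists of disjoint nonempty sets of users, called *clusters*, together with a set $Y_c\subseteq\Omega$ of size $r+k_c\ge r$ for each cluster $c$. Cluster $c$ has $n_c$ members, and users in no cluster are *free*.

Order the clusters by $n_c$, breaking ties once and for all. The *leader* of a nonempty set $I$ of clusters is its largest element. Put $Y_I=\bigcup_{c\in I}Y_c$. For $|X|\ge r$, define the *excess*

$$\operatorname{ex}(X,I)=|X\cup Y_I|-r-\sum_{c\in I}k_c .$$

With $Y=X\cup Y_I$, let $\Gamma(X,I)$ consist of:

- the free users with $|E_j\setminus Y|\le d$;
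- all members of clusters in $I$ other than the leader;
- the members of the leader $c$ with $E_j\cap Y\not\subseteq Y_c$.

This set grows with both $X$ and $I$. A clustering is *admissible* if:

- **(A1)** $|\Gamma(X,I)|/\Delta+10d(|I|-1)\le\operatorname{ex}(X,I)$ for all $I$ and all $X$ with $|X|\ge r$;
- **(A2)** every member of $c$ has $|E_j\setminus Y_c|\le3d$, and every user with $|E_j\setminus Y_c|\le d$ is a member of $c$;
- **(A3)** $\sum_c(k_c+1)\le q/4$.

**Lemma 3.1.** *If $L\le q\Delta/(8d)$, an admissible clustering exists.*

*Proof.* Charge $2d$ for each free user, $|E_j\setminus Y_c|+\log_2(L/n_c)$ for each member $j$ of a cluster $c$, and $\Delta(k_c+10d)$ for each cluster. Choose a clustering of minimum total cost. Leaving all users free costs $2dL$, which gives (A3).

For (A1), replace the clusters of $I$ by one cluster with coordinate set $X\cup Y_I$. Its members are their members and the free users of $\Gamma(X,I)$. If there are none, (A1) is trivial. The charge for clusters changes by $\Delta(\operatorname{ex}(X,I)-10d(|I|-1))$, and no user pays more than before.

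Each user of $\Gamma(X,I)$ saves at least $1$. A free user now pays at most $d+\log_2L\le2d-1$. A member of a non-leader is in a cluster at least twice as large. A member of the leader has fewer erasures outside the coordinate set. Minimality gives (A1).

Freeing one member of $c$ raises the total charge of the other members by at most $\log_2e$. Hence that member pays at most $2d+2\le3d$. Finally, let $|E_j\setminus Y_c|\le d$. If $j$ were free, moving it to $c$ would lower the cost. If it belonged to $c'\ne c$, then $\operatorname{ex}(Y_c,\{c,c'\})=r-|Y_c\cap Y_{c'}|\le4d$, contrary to (A1). ∎

### B. Planting Codes on the Clusters

Fix an admissible clustering. The *local pattern* of $c$ has ground set $Y_c$ and, for each member $j$, one $r$-subset of $Y_c$ containing $E_j\cap Y_c$. Assume that these patterns have independent $\gamma$-regular solutions $P_c\subseteq\mathbb F^{Y_c}$. Note that $\dim P_c=k_c$.

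A *relation on $X$* is a tuple $(p_c)$ with $p_c\in P_c$ and $\sum_cp_c\in\mathbb F^X$. Let $\nu(X)$ be the dimension of the space of relations, and put $\rho(X)=|X|-r-\nu(X)$. Let $I_P(X)$ be the set of clusters with $p_c\ne0$ in some relation on $X$.

**Remark 3.1.** If $Y_c\subseteq X$, then either $c\in I_P(X)$ or $k_c=0$. Adding such clusters to $I_P(X)$ therefore leaves the excess unchanged.

**Lemma 3.2.** *For $|X|\ge r$ and an integer $s\ge1$, with probability at least $1-q^{-s}$,*

$$\operatorname{ex}(X,I_P(X))\le2\rho(X)+14\gamma s.\tag{3}$$

*Proof.* If $I_P(X)$ is empty, the excess equals $\rho(X)\ge0$. Fix a nonempty $I$ with leader $c$, and put $I_1=I\setminus\{c\}$ and $s_I=s+2|I|$. Let $N_I$ count the relations on $X$ whose nonzero components are exactly those in $I$.

In such a relation, $p_c$ is supported on $X_1=Y_c\cap(X\cup Y_{I_1})$. Except with probability $q^{-s_I}$, the code $P_c$ has at most $q^{|X_1|-r+\gamma s_I}$ nonzero words there. This is trivial if $r\le\gamma s_I$. Otherwise it follows by applying (R2) to a subset of $X_1$ of size $\min(|X_1|,r-\gamma s_I)$.

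Given $p_c$, the number of tuples in $\prod_{c'\in I_1}\mathbb F^{Y_{c'}}$ that cancel it outside $X$ is $q^{\sum_{I_1}|Y_{c'}|-|Y_{I_1}\setminus X|}$. Apply (R1) to each nonzero component, and then Markov's inequality. Except with total probability $2q^{-s_I}$,

$$\log_qN_I\le|X|-r-\operatorname{ex}(X,I)+(\gamma+1)s_I+\sum_{c'\in I_1}\Big(1+\frac{n_{c'}}q\Big).$$

There are at most $q/4$ clusters, so the exceptional probabilities sum over $I$ to at most $q^{-s}$.

Now take $I=I_P(X)$. Each condition $p_{c'}=0$ with $c'\in I$ defines a proper subspace of the relations. Hence $N_I\ge(1-|I|/q)q^{\nu(X)}\ge q^{\nu(X)-1}$, and

$$\operatorname{ex}(X,I)\le\rho(X)+7\gamma s+(2\gamma+3)(|I|-1)+\frac1q\sum_{c'\in I_1}n_{c'} .$$

By (A1), $|I|-1\le\operatorname{ex}(X,I)/(10d)$ and $\sum_{I_1}n_{c'}\le\Delta\operatorname{ex}(X,I)$. Each of the last two terms is therefore at most $\operatorname{ex}(X,I)/4$, which proves (3). ∎

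### C. The First $r-1$ Rows

Put $P=\sum_cP_c$ and $V=\mathbb F_q^\Omega/P$. Let $V(X)$ be the image of $\mathbb F^X$ in $V$. Choose a uniformly random linear map $H_0:V\to\mathbb F_q^{r-1}$, and put $W(X)=V(X)\cap\ker H_0$.

An *item* $o$ is a user $j$ or a cluster $c$, and $X_o$ denotes $E_j$ or $Y_c$, respectively. There are at most $q^2/8$ items, and $\dim V(X_o)\le r$. For $Z\subseteq\Omega$ and a set $T$ of items, write $Z_T=Z\cup\bigcup_{o\in T}X_o$.

A *scheme* is a list of $n\ge1$ distinct items cut into consecutive blocks $J_1,J_2,\dots$, some of which are marked. Given $Z$, put $V_a=V(Z_{J_1\cup\dots\cup J_a})$, with $V_0=V(Z)$. The *gain* of the scheme is the sum of $\dim V_a-\dim V_{a-1}$ over the marked blocks.

The scheme *occurs* if there are linearly independent vectors $y_o\in W(X_o)$, one for each item in a marked block, such that $\sum_{o\in J_a}y_o\in V_{a-1}$ for every marked block. Define two events:

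- $\mathcal A(Z,s)$: for every set $T$ of items, (3) holds for $X=Z_T$, with $s+3|T|$ in place of $s$;
- $\mathcal B(Z,s)$: every scheme of $n$ items that occurs has gain at most $4n+s$.

For $|Z|\ge r$, Lemma 3.2 and a union bound show that $\mathcal A(Z,s)$ fails with probability at most $2q^{-s}$.

Consider a scheme with $n'$ items in marked blocks and gain $g$. At most $q^{rn'-g}$ tuples $y_o\in V(X_o)$ have the required sums. Each independent tuple lies in $\ker H_0$ with probability $q^{-(r-1)n'}$. The scheme thus occurs with probability at most $q^{n-g}$. There are at most $q^{2n}$ schemes of $n$ items, so $\mathcal B(Z,s)$ fails with probability at most $q^{-s}$, for any $Z$.

Call $Z$ *$s$-good* if $|Z|\ge r$ and both events hold. Let $\mathcal G$ be the event that every $X_o$ is $3$-good, that $\mathcal B(\emptyset,1)$ holds, and that every $W(X_o)$ is one-dimensional. On $\mathcal G$, choose $h_o$ spanning $W(X_o)$.

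**Lemma 3.3.** *We have $\Pr[\mathcal G]\ge2/3$, and on $\mathcal G$ the following hold.*

*(a) The sum $\sum_cP_c$ is direct, and $\dim V(X_o)=r$ for all items.*

*(b) Let $Z$ be $s$-good and $\sigma=|Z|-r+s$. Let $T$ be a set of items, $t$ of them users, such that $(h_o)_{o\in T}$ is attached to $W(Z)$. Let $I$ consist of $I_P(Z_T)$ and the clusters in $T$. Then*

$$\operatorname{ex}(Z_T,I)\le140\gamma(\sigma+t+1).$$

*Proof.* Assume $\mathcal A(X_o,3)$ for all items. Since $\rho(X_o)\le0$, we get $\operatorname{ex}(X_o,I_P(X_o))\le42\gamma\le d$. By (A1), such a small excess allows at most one cluster. Remark 3.1 then gives $I_P(Y_c)\subseteq\{c\}$.

If $I_P(E_j)=\{c\}$, then $|E_j\setminus Y_c|\le d$, so $j$ is a member of $c$. But then $P_c$ has no nonzero word on $E_j$. Hence every $I_P(E_j)$ is empty. This proves (a), since a tuple with sum zero is a relation on $E_1$.

The map $H_0$ fails to be onto on a given $r$-dimensional space with probability at most $2q^{-2}$. Thus $\mathcal G$ fails with probability at most $(q^2/8)(3q^{-3}+2q^{-2})+q^{-1}\le1/3$.

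For (b), partition $T$ into ears. Go through the ears in order, and place each in the first of the classes $1,2,\dots$ whose vectors remain independent after the addition. Let class $i$ contain $t_i$ items. Let $g_i$ be the total increase of dimension caused by its ears in the chain from $V(Z)$ to $V(Z_T)$.

The scheme that lists all ears and marks class $1$ occurs. Hence $g_1\le4|T|+s$.

An ear of class $i\ge2$ was rejected by class $i-1$. Some nonzero combination of its vectors therefore lies in the span of the earlier ears of class $i-1$. By minimality of the ear, all coefficients are nonzero. So the scheme that lists the ears of classes $i-1$ and $i$ in order, and marks class $i$, occurs with $Z=\emptyset$. Its gain is at least $g_i$, because each ear is now added to a smaller space. Hence $g_i\le5(t_{i-1}+t_i)$.

By (a), $\rho(X)=\dim V(X)-r$. Summing over the classes gives $\rho(Z_T)\le\sigma+14|T|$. Now $\mathcal A(Z,s)$ and Remark 3.1 give $\operatorname{ex}(Z_T,I)\le70\gamma(\sigma+|T|)$. Finally, $|T|\le t+1+\operatorname{ex}(Z_T,I)/(10d)$ by (A1), and (b) follows. ∎

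### D. The Last Row

Fix an outcome in $\mathcal G$. We seek a linear functional $x$ on $V$ with $x(h_o)\ne0$ for every item. The map $(H_0,x)$ is then injective on every $V(X_o)$. Its composition $H$ with the quotient map is invertible on every $E_j$, so $\ker H$ is a solution.

Let $\Lambda$ be the span of the cluster vectors $h_c$, and let a bar denote reduction modulo $\Lambda$. Call user $j$ *active* if $\bar h_j\ne0$.

If $j$ is not active, some set of clusters is an ear of $W(E_j)$. Lemma 3.3(b) bounds the corresponding excess by $560\gamma<10d$, so this ear is a single cluster by (A1). Thus $h_j$ is a multiple of some $h_c$, and inactive users need no further attention.

Fix an $s$-good set $Z$, and put $\sigma=|Z|-r+s$. For a set $A$ of active users, $\langle A\rangle$ now denotes the span of their vectors $\bar h_j$, and

$$M_A=\overline{W(Z)}+\langle A\rangle .$$

A set $T$ of active users is *rooted* if $(\bar h_j)_{j\in T}$ is attached to $M_\emptyset$. The empty set is rooted. Let $\tilde h_j\in\mathbb F^{E_j}$ be the unique representative of $h_j$.

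**Lemma 3.4.** *One can assign a set $I(T)$ of clusters to each rooted $T$ so that the quantities*

$$\Gamma(T)=\Gamma(Z_T,I(T)),\qquad\psi(T)=\operatorname{ex}(Z_T,I(T))-5d(|I(T)|-1),$$

$$\pi(T)=\psi(T)+d|I(T)|+|\Gamma(T)|/\Delta$$

*have the following properties.*

*(a) $I(T)$ contains the cluster of every non-free user of $T$. If $\sum_{j\in T}a_j\bar h_j\in M_\emptyset$, then $\sum_{j\in T}a_j\tilde h_j$ is supported on $Z\cup Y_{I(T)}$.*

*(b) If $T\subseteq T'$ are rooted and $I'=I(T')$, then $I(T)\subseteq I'$ and*

$$|Z_{T'}\cup Y_{I'}|-|Z_T\cup Y_{I'}|\le\psi(T')-\psi(T).$$

*(c) The three terms of $\pi$ are nonnegative and nondecreasing, and $\pi(T)\le b(\sigma+d+|T|)$.*

*Proof.* Among the users of $T$ and all clusters, let $\widehat T$ be the largest set whose vectors $h_o$ are attached to $W(Z)$. It grows with $T$. By Lemma 2.2, the span of the remaining vectors meets $W(Z)+\operatorname{span}\{h_o:o\in\widehat T\}$ only in zero. This stays true modulo $\Lambda$, because each $h_c$ lies in one of the two spaces. As $T$ is rooted, $T\subseteq\widehat T$.

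Let $I_0(T)$ consist of $I_P(Z_{\widehat T})$ and the clusters in $\widehat T$. This set also grows with $T$.

Suppose that $\sum a_j\bar h_j\in M_\emptyset$. Then $\sum a_jh_j$ is a vector of $W(Z)$ plus a combination of the $h_c$ with $c\in\widehat T$. Lifting this identity to $\mathbb F_q^\Omega$ leaves an error in $P$ that is supported on $Z_{\widehat T}$. The error involves only clusters of $I_P(Z_{\widehat T})$. Hence $\sum a_j\tilde h_j$ is supported on $Z\cup Y_{I_0(T)}$.

Put $f(T,I)=\operatorname{ex}(Z_T,I)-5d(|I|-1)$. For $T\subseteq T'$, counting unions and intersections gives

$$f(T',I\cup I')+f(T,I\cap I')\le f(T',I')+f(T,I).\tag{4}$$

With $T=T'$, this shows that $f(T,\cdot)$ has a largest minimiser among the supersets of $I_0(T)$. Let $I(T)$ be that minimiser. If the cluster of some $j\in T$ were missing, adding it would change $f$ by at most $3d-5d<0$, by (A2). This proves (a).

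Take $I=I(T)$ and $I'=I(T')$ in (4). Since $I\cap I'\supseteq I_0(T)$, the set $I\cup I'$ is a minimiser for $T'$, so $I\subseteq I'$. The inequality in (b) is $f(T,I')\ge\psi(T)$.

By (A1), $0\le\operatorname{ex}(Z_T,I(T))\le2\psi(T)$, and hence $\pi(T)\le3\psi(T)+10d$. Lemma 3.3(b) gives $\psi(T)\le f(T,I_0(T))\le140\gamma(\sigma+|T|+1)+5d$. Together with (b), this proves (c). ∎

Call a rooted set $T$ *closed* if $\pi(T')-\pi(T)\le2b|T'\setminus T|$ for every rooted $T'\supseteq T$. For a closed $T$ and a set $\Phi$ of active users, define

$$\theta(\Phi)=\sum_{J\subseteq\Phi:\ \langle J\rangle\cap M_T=0}(-1)^{|J|}.$$

This sum will measure how conditioning on $M_T$ affects the other users.

**Lemma 3.5.** *Let $T$ be closed.*

*(a) Every active user with $\bar h_j\in M_T$ belongs to $\Gamma(T)$.*

*(b) For each $t\ge1$ there is a family $\mathcal F_t$ of at most $(60b\Delta)^t$ sets of $t$ active users with the following properties. Each $B\in\mathcal F_t$ is independent modulo $M_T$, and $M_{T\cup B}=M_{T_B}$ for some rooted $T_B\supsetneq T$ with $|T_B|\le|T|+2t$. For every nonempty $\Phi$ disjoint from $\Gamma(T)$,*

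$$|\theta(\Phi)|\le\#\Big\{B\in\bigcup_t\mathcal F_t:\ B\subseteq\Phi,\ M_{T\cup B}=M_{T\cup\Phi}\Big\}.\tag{5}$$

*Proof.* *Step 1: separation.* Let $T'$ be rooted and $I'=I(T')$. Let $\Phi$ be a set of active users such that $\bar h_j\in M_{T'}$ and $I(T'\cup\{j\})=I'$ for all $j\in\Phi$. For $A\subseteq T'\cup\Phi$, call $j\in\Phi$ *adjacent* to $A$ if $j\in\Gamma(Z_A,I')$, and *remote* from $A$ if $|E_j\setminus(Z_A\cup Y_{I'})|>d$. We claim:

> **(S)** If no user of $Q\subseteq\Phi$ is adjacent to or remote from $A$, then $\langle Q\rangle\cap M_A=0$.

No user of $Q$ is free, and by Lemma 3.4(a) their clusters lie in $I'$. They are therefore members of the leader $c$ of $I'$, and they satisfy $E_j\cap(Z_A\cup Y_{I'})\subseteq Y_c$.

Every dependence $\sum_{j\in T'\cup\Phi}a_j\bar h_j\in M_\emptyset$ is a sum of such dependences on the sets $T'\cup\{j\}$. Its lift is thus supported on $Z\cup Y_{I'}$. If $\sum_{j\in Q}a_j\bar h_j\in M_A$, it follows that $\sum_{j\in Q}a_j\tilde h_j$ is supported on $Z_A\cup Y_{I'}$, and hence on $Y_c$. Its image in $V$ is then a multiple of $h_c$, which proves (S).

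For (a), the set $T\cup\{j\}$ is rooted, and adding $j$ raises $\pi$ by at most $2b<d$. So $I(T)$ does not change, and $j$ is not remote from $T$ by Lemma 3.4(b). Applying (S) with $T'=A=T$ and $Q=\Phi=\{j\}$ gives $j\in\Gamma(T)$.

*Step 2: the clusters associated with $\Phi$.* For disjoint sets $B,Q$ of active users, put

$$\theta(B,Q)=\sum_{J\subseteq Q:\ \langle B\cup J\rangle\cap M_T=0}(-1)^{|J|}.$$

Suppose that $Q$ is not attached to $M_{T\cup B}$, as witnessed by a nonempty $Q'\subseteq Q$. The condition in the sum then does not depend on $J\cap Q'$, so $\theta(B,Q)=0$. In particular, we may assume that $\Phi$ is attached to $M_T$.

Let $t$ be the rank of $\Phi$ modulo $M_T$. By (a), $t\ge1$ and $\Phi\cap T=\emptyset$. Partition $\Phi$ into ears, and let $U_0$ be the union of those with at least two elements. An ear of size $\ell$ raises the rank by $\ell-1$. Hence $|U_0|\le2t$, the set $T\cup U_0$ is rooted, and $M_{T\cup U_0}=M_{T\cup\Phi}$.

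Choose $U$ with $U_0\subseteq U\subseteq\Phi$ to maximise $\pi(T\cup U)-4b|U|$. Put $T'=T\cup U$ and $I'=I(T')$. Closedness and comparison with $U_0$ give $-2b|U|\ge-4b|U_0|$. Therefore

$$|U|\le4t,\qquad\pi(T')-\pi(T)\le8bt,\qquad|I'\setminus I(T)|\le8bt/d.\tag{6}$$

By maximality, adding any $j\in\Phi$ to $T'$ raises $\pi$ by at most $4b<d$. Hence (S) applies to $T'$ and $\Phi$, and $|E_j\setminus(Z_{T'}\cup Y_{I'})|\le4b$. For every $B\subseteq\Phi$ with $|B|\le t$, we obtain

$$|Z_{T\cup B}\cup Y_{I'}|-|Z_T\cup Y_{I'}|\le12bt,\qquad|\Gamma(Z_{T\cup B},I')\setminus\Gamma(T)|\le10b\Delta t.\tag{7}$$

The first bound uses (6) and Lemma 3.4(b). The second uses closedness for the rooted set $T'\cup B$, which has at most $5t$ users outside $T$.

*Step 3: deletion and contraction.* Expand $\theta(\Phi)=\theta(\emptyset,\Phi)$ recursively. We maintain that $B$ is independent modulo $M_T$ and that $M_{T\cup B\cup Q}=M_{T\cup\Phi}$. At a node $(B,Q)$ with $Q\ne\emptyset$, use the first rule that applies.

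1. If $Q$ is not attached to $M_{T\cup B}$, or some $j\in Q$ has $\bar h_j\in\langle B\rangle$, the value is zero. Discard the node.
2. If some $j\in Q$ has $\bar h_j\in M_{T\cup B}$, no term of the sum contains $j$. Remove $j$ from $Q$.
3. Otherwise, (S) supplies $j\in Q$ that is adjacent to or remote from $T\cup B$. Branch by
$$\theta(B,Q)=\theta(B,Q\setminus\{j\})-\theta(B\cup\{j\},Q\setminus\{j\}).$$

Both invariants survive. In particular, deleting $j$ in rule 3 preserves the span, because $Q$ is attached. Each leaf $(B,\emptyset)$ has value $1$ and $|B|=t$, and distinct leaves have distinct sets $B$.

Let $\mathcal F_t$ collect the sets $B$ obtained from all $\Phi$ of rank $t$. For each $B$, take $T_B=T\cup U_0$ from one such $\Phi$. This gives (5).

*Step 4: counting.* Each user of $B$ is adjacent to or remote from the union of $T$ and its predecessors in $B$. By (7), the set $B_0$ of remote users has size at most $12bt/d$. With (6), there are at most $(q^2)^{20bt/d}\le2^t$ choices for $I'$ and $B_0$.

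Given these, recover $B$ as follows. Start with $B'=B_0$. Repeatedly take the least unexamined user of $\Gamma(Z_{T\cup B'},I')\setminus\Gamma(T)$, ask whether it belongs to $B$, and add it to $B'$ if it does. The procedure ends with $B'=B$, since the first missing user of $B$ would have been examined, by monotonicity of $\Gamma$.

By (7), there are at most $10b\Delta t$ questions, with at most $t$ positive answers. This allows at most $(10eb\Delta)^t$ answer strings. Hence $|\mathcal F_t|\le(60b\Delta)^t$. ∎

Fix a functional $\xi$ on $\Lambda$, and let $x$ be a uniformly random extension of $\xi$ to $V$. User $j$ *fails* if $x(h_j)=0$. For a set $S$ of active users, let $p(S)$ be the probability that none of them fails.

**Lemma 3.6.** *For every set $S$ of active users, $p(S)\ge(1-(1+\delta)/q)^{|S|}$. If $Z$ is $s$-good, conditioning on the values of $x$ on $W(Z)$ increases this probability by a factor of at most*

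$$\exp\big(\delta(3d+2\sigma)/(10d)\big).\tag{8}$$

*Proof.* We prove, by induction on $|S|$, the bound (8) for all good $Z$ together with

$$p(S\cup\{j\})\ge\big(1-(1+\delta)/q\big)\,p(S)\quad\text{for every active }j.\tag{9}$$

For a given $S$, (8) implies (9). Indeed, take $Z=E_j$, so that $\sigma=3$. User $j$ fails with probability $1/q$, and the factor (8) is at most $e^{\delta/2}\le1+\delta$.

Now assume (9) for all smaller sets, and put $\eta=3\Delta/q=\delta/(10bd)$. Removing at most $\Delta w$ users from $S$ then increases $p(S)$ by a factor of at most $e^{\eta w}$. For rooted $T$, let

$$w(T)=2b(\sigma+d+|T|)-\pi(T),\qquad D(T)=\Gamma(T)\cup\{j:\bar h_j\in M_T\}.$$

By Lemma 3.4(c), $|\Gamma(T)|\le\Delta w(T)$. Let $F(T)$ be the largest conditional probability that no user of $S\setminus D(T)$ fails, given the values of $x$ on $W(Z)$ and on the $h_j$ with $j\in T$. The function $F$ is nondecreasing in $T$. We show by downward induction on $T$ that

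$$F(T)\le e^{\eta(w(T)+d)}\,p(S).\tag{10}$$

If $T$ is not closed, it has a rooted strict superset with smaller $w$, and (10) follows from the bound for that superset.

Let $T$ be closed, so that the active users of $D(T)$ all lie in $\Gamma(T)$. Let $\Phi$ be the random set of failing users in $S\setminus\Gamma(T)$. If $\langle J\rangle\cap M_T=0$, the event $J\subseteq\Phi$ is independent of the conditioning. Hence $\theta(\Phi)$ has the same expectation with and without the conditioning. Since $\theta(\emptyset)=1$,

$$F(T)\le p(S\setminus\Gamma(T))+\mathbb E\big[|\theta(\Phi)|;\Phi\ne\emptyset\big]+\mathbb E'\big[|\theta(\Phi)|;\Phi\ne\emptyset\big],$$

where $\mathbb E'$ refers to the maximising conditioning.

Apply (5) to both expectations. Under either law, all users of a set $B\in\mathcal F_t$ fail with probability $q^{-t}$. If also $M_{T\cup\Phi}=M_{T\cup B}$, then no user of $S\setminus D(T_B)$ fails. Given the failure of $B$, this has probability at most $F(T_B)$. As $w(T_B)\le w(T)+4bt$, the downward induction gives

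$$F(T)\le e^{\eta w(T)}p(S)\Big[1+2e^{\eta d}\sum_{t\ge1}\big(60b\Delta e^{4b\eta}/q\big)^t\Big].$$

Here $60b\Delta/q=2\delta/d$, and both $e^{\eta d}$ and $e^{4b\eta}$ are at most $1.1$. The bracket is at most $1+7\delta/d\le1+\eta d$, because $d\ge70b$. This proves (10).

Finally, take $T=\emptyset$ and use $w(\emptyset)+d\le b(3d+2\sigma)$ to obtain (8). ∎

By (A3), at least three quarters of the functionals $\xi$ on $\Lambda$ vanish on no $h_c$. Lemma 3.6 extends each of them to a functional that vanishes on no $h_o$. Thus **a pattern is solvable whenever it has an admissible clustering whose local patterns have $\gamma$-regular solutions.**

### E. Field Size and Probability of Successful Delivery

When $r\le q/4$, Reed–Solomon codes solve the local patterns. The resulting matrix retains enough randomness for a second application of the construction.

**Lemma 3.7.** *Take $\gamma=\delta=1$ in (2). If a pattern has $0\le r\le q/4$ and $L\le q\Delta/(8d)$, its complementary pattern has a $100$-regular solution.*

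*Proof.* The proof is given in Appendix A. ∎

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $L\ge2$, and let $U_1,\dots,U_L\subseteq\{1,\dots,N\}$ each have at least $K$ elements. For every prime power*

$$q\ge C\sqrt L\,\log L,$$

*some $\mathbf G\in\mathbb F_q^{K\times N}$ has rank $K$ on every $U_j$.*

*Proof.* Pass to the pattern of erased sets. The case $r=0$ is trivial. Take $\gamma=100$ and $\delta=1$. Then $q\Delta/(8d)=q^2/(240bd^2)$ is of order $q^2/\log^2q$. If $C$ is large enough, the hypothesis makes $q$ large and gives $L\le q^2/(240bd^2)$. This also implies the corresponding inequality for $\gamma=1$.

Lemma 3.1 gives an admissible clustering. The complement of the local pattern of $c$ has at most $L$ sets, each of size $k_c\le q/4$. By Lemma 3.7, the local pattern itself has a $100$-regular solution. Choose these solutions independently and apply Sections III-B to III-D. ∎

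If no clusters are needed, nothing is planted, and the same analysis applies to RLNC.

**Theorem 3.2.** *Let $\delta\in(0,1]$ and let $q$ be sufficiently large in terms of $\delta$. Put $C_0=2\cdot10^4$ and $d=\lceil C_0\log_2q\rceil$. Suppose that $L\le q^2/10$, that $|U_j|=K$ for all $j$, and that every set $A$ of at most $K$ packets satisfies*

$$\#\{j:|A\setminus U_j|\le d\}\le\frac{\delta q}{C_0}\Big(1+\frac{K-|A|}d\Big).\tag{11}$$

*Then, under RLNC,*

$$\mathbb P_L\ge\frac12\Big(1-\frac{1+\delta}q\Big)^L.$$

*Proof.* The matrix $\mathbf G$ has rank $K$ with probability at least $1-2/q$, which settles the case $N=K$. Otherwise take $\gamma=1$ and leave all users free. With $X=\Omega\setminus A$, condition (11) implies (A1), while (A2) and (A3) are trivial.

Now $P=0$ and $\Lambda=0$. By Lemmas 3.3 and 3.6, a uniform $r\times N$ matrix is invertible on every $E_j$ with probability at least $\frac23(1-(1+\delta)/q)^L$. Conditioned on full rank, its kernel is a uniform $K$-dimensional code, as is the row space of $\mathbf G$. Multiplying by $1-2/q$ gives the claim. ∎

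**Example 3.1.** Suppose that any two users have at most $K-D$ packets in common. If $|A|>K-D+2d$, at most one user is counted in (11). For all other $A$, the right-hand side is at least $\delta q(D/d-1)/C_0$. So, for large $q$, (11) holds whenever $L$ is at most this number, which is far larger than $q$ when $D\gg\log q$.

## IV. Comparison with Existing Bounds

Table II compares the field sizes for single-hop multicast. The constants in our proof are very large and have not been optimised. The improvement concerns the order of growth, and we report no simulations.

**Table II. Worst-case field size for $L$ users.**

| Result | Field size | Scope |
|---|---|---|
| Necessary [5], [6] | $\Omega(\sqrt L)$ | Every $K\ge2$ |
| Sufficient [6] | $O(\sqrt L)$ | $K=2$ |
| Sufficient, from [7] | $O(K\sqrt L)$ | Every $K$ |
| Sufficient [4] | $L$ | Every $K$ |
| Sufficient, Theorem 3.1 | $O(\sqrt L\log L)$ | Every $K$ |

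Non-linear codes cannot lower the exponent. In Example 2.1, consider any code over an alphabet of size $q$, and fix the $K-2$ common symbols. This leaves $q^2$ messages. Each agrees with $q-1$ others in each of the $q+2$ remaining positions, and no two agree in two positions. This is impossible, since $(q+2)(q-1)>q^2-1$.

Theorem 3.1 has three direct consequences.

- Every uniform hypergraph with $L$ edges admits a linear erasure code, in the sense of [7], over a field of size $O(\sqrt L\log L)$.
- The same size suffices for every solvable three-layer network with $L$ sinks, in which each relay receives one symbol from the source and forwards it.
- Any $L$ prescribed minors of a matrix, of arbitrary orders, can be made simultaneously nonzero over such a field. To see this, regard them as maximal minors of $[\,\mathbf I\mid\mathbf A\,]$, add the identity columns as one more user, and put the resulting code in systematic form.

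## V. Conclusions and Future Work

We have shown that single-hop multicast to $L$ users with a known reception pattern needs a field of size only $O(\sqrt L\log L)$, whatever the number of source packets. This matches the classical lower bound up to the logarithm. For RLNC over large fields, we have also identified a class of patterns on which an approximate product bound holds well beyond $L=q$.

We do not know whether the logarithm can be removed. It enters through the radius $d$, which pays for naming individual users in Lemma 3.5. The proof also gives no efficient algorithm, since the guaranteed success probability of the last row is exponentially small in $L/q$. Finally, the argument relies on the source choosing all coding vectors freely, and it makes no claim about networks with recoding at intermediate nodes.

## Appendix A. Proof of Lemma 3.7

If $r=0$, the zero code is a regular solution of the complementary pattern. Otherwise take an admissible clustering. Since $|Y_c|\le q/2$, Lemma 2.1 supplies the codes $P_c$.

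Draw $(P_c)$ and $H_0$ conditioned on $\mathcal G$. Draw $\xi$ uniformly among the functionals on $\Lambda$ that vanish on no $h_c$. Then draw $x$ uniformly among the extensions of $\xi$ for which no user fails. The row space $\mathcal D$ of the resulting matrix $H$ solves the complementary pattern, whose sets have size $r'=|\Omega|-r$.

Every nonzero $u\in\mathcal D$ is orthogonal to all $P_c$. It vanishes identically on no $Y_c$, because $H$ has rank $r$ on $Y_c$. For a fixed $u$ that is nonzero on each $Y_c$ with $c\in I$, Lemma 2.1 and (A3) give, before conditioning,

$$\Pr[u\perp P_c\text{ for all }c\in I]\le2q^{-\sum_{c\in I}k_c}.\tag{12}$$

*Property (R1).* Compare our law with the one in which nothing is conditioned and the rows of $H$ are independent and uniform in $P^\perp$. By Lemmas 3.3 and 3.6, the density is at most $\frac32\cdot\frac43(1-2/q)^{-L}$. It is supported on outcomes with $\dim P=\kappa$, where $\kappa=\sum_ck_c$.

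Given such a $P$, a nonzero $u\in P^\perp$ lies in the span of $r$ uniform rows with probability at most $q^{r-|\Omega|+\kappa}$. Together with (12), this yields

$$\Pr[u\in\mathcal D]\le4e^{3L/q}q^{-r'}\le q^{1+L/q-r'}.$$

*Property (R2).* Fix $Z$ with $|Z|=r+100s$. It suffices to show that some nonzero $u\in\mathcal D$ vanishes on $Z$ with probability at most $q^{-s}$. Before conditioning on $\mathcal G$, consider three exceptional events.

1. The set $Z$ is not $2s$-good. This has probability at most $3q^{-2s}$.
2. For some $I$ with $\operatorname{ex}(Z,I)\le50s$, there is a vector on $Z\cup Y_I$ that vanishes on $Z$ and, for each $c\in I$, is nonzero on $Y_c$ and orthogonal to $P_c$. For each $I$, (12) bounds the probability by $2q^{\operatorname{ex}(Z,I)-100s}\le2q^{-50s}$. Such an $I$ is nonempty, and $|I|\le1+5s$ by (A1). The total is at most $2q^{1-45s}$.
3. We have $\dim V(Z)>r+11s$, but $H_0$ is not onto on $V(Z)$. This has probability at most $q^{-11s}$.

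Assume $\mathcal G$ and none of these events, and suppose that a nonzero $u\in\mathcal D$ vanishes on $Z$. Since event 2 does not occur, $\operatorname{ex}(Z,I_P(Z))>50s$. Then (3), with $2s$ in place of $s$, gives $\rho(Z)>11s$.

Hence $\dim W(Z)>11s$, and $H_0$ has rank $r-1$ on $V(Z)$. As $H$ has rank less than $r$ on $Z$, the functional $x$ vanishes on $W(Z)$.

A uniform functional vanishes there with probability at most $q^{-11s}$. The restriction on $\xi$ multiplies this by at most $4/3$. By Bayes' rule and (8) with $\sigma=102s$, conditioning on the absence of failures multiplies it by at most $e^s$. The total probability is therefore at most

$$\tfrac32\big(3q^{-2s}+2q^{1-45s}+q^{-11s}\big)+\tfrac43e^sq^{-11s}\le q^{-s}.\qquad∎$$
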